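\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MI}{\mathit{MI}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\pf}[1]{\medskip\noindent{\em Proof.} [#1]}
\newcommand{\epf}{\hfill$\square$\medskip}

\title{Asymptotic Optimality of Sequential Design with Mutual Information (MICE): Coarse Grids and Misspecified Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
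The runs of an expensive simulator are often chosen one at a time, using a Gaussian process whose correlation function is itself uncertain. For the MICE algorithm, Beck and Guillas gave a guarantee of $1-1/e$ times the optimal mutual information on a sufficiently fine grid, less penalties for parameter error and for the smoothing nugget. We show that, for Mat\'ern and squared-exponential correlations, the fraction attained tends to one as the design grows. The two nuggets are arbitrary, the grid may have as few as twice as many points as the design, and the parameter estimates need not be consistent. Mat\'ern correlation lengths may converge to wrong values or be reset a bounded number of times, and squared-exponential lengths may change arbitrarily at every step. For Mat\'ern correlations on fine grids we also bound the loss per run uniformly in the nugget, and show that no sequential design improves the order of this bound.
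\end{abstract}

\section{Introduction}
When each run of a simulator is costly, the simulator is commonly replaced by a Gaussian process (GP) emulator trained on a limited number of runs \cite{SWMW}. Caselton and Zidek \cite{CZ} suggested choosing observation sites so as to maximize the mutual information between observed and unobserved values. Krause et al.\ \cite{KSG} used submodularity \cite{NWF} to show that greedy selection essentially attains $1-1/e$ of the optimum, provided the covariance is known and the grid is fine.

Beck and Guillas \cite{BG} adapted this method to computer experiments. Their MICE algorithm re-estimates the correlation parameters as data arrive, and uses a smoothing nugget $\tau_s^2$ besides the emulator's nugget $\tau^2$. Their main result \cite[Theorem 2]{BG} states that, on a suitable grid, the design $A_N$ with $N$ points satisfies
\begin{equation}\label{eq:bg}
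\MI(A_N)\ge(1-1/e)\Big(\OPT-N\varepsilon-\frac{2\alpha^2N^4(1+N^{3/2})^2}{\sigma^2\tau^2}-\frac{N^{7/2}|\tau_s^2-\tau^2|}{\tau_s^2}\Big).
\end{equation}
Here $\alpha$ bounds the error in the correlation function and $\sigma^2$ is the process variance. Since $\OPT\le\frac N2\log(1+\tau^{-2})$, the right side is negative for all $N\ge4$ when $\tau_s^2=1$ and $\tau^2=10^{-12}$. Nor can one count on $\alpha$ becoming small, because Mat\'ern correlation lengths are not always consistently estimable on a bounded domain \cite{Zh}.

Constants above $1-1/e$ are known for objectives of small curvature \cite{SKD,SVW}, a form of near independence that is lost as the grid is refined. Recent guarantees for greedy determinant and mutual information selection still rest on submodularity \cite{IS,JOA}. Other work determines rates up to constant factors, for the prediction error of the maximum variance rule \cite{VB} and for the maximum information gain \cite{JAT}. The effect of a wrong covariance is well understood for the kriging \emph{predictor}, which can remain asymptotically efficient \cite{St}; see also \cite{TW}. We ask the corresponding question for the \emph{design}.

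In this work we replace \eqref{eq:bg} by
\[
\MI(A_N)\ge(1-o(1))\,\OPT\qquad(N\to\infty)
\]
for both families of correlation functions used in \cite{BG}. Both sides are evaluated under the true correlation, which the algorithm need never learn. There are two main ingredients. The first is a potential function that controls the design and its complement together. It is needed on coarse grids, where the complement affects the mutual information at leading order. The second is a comparison showing that a wrong correlation only multiplies the loss of a design by a constant, so a negligible loss stays negligible.

Section \ref{sec:gp} sets up the model. Section \ref{sec:mice} recalls MICE and states the optimality results, Section \ref{sec:small} treats small nuggets, and Section \ref{sec:conc} concludes. All proofs are collected in the appendix.

\section{Gaussian process modeling}\label{sec:gp}
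The design space $\X\subset\R^p$ is compact, is the closure of its interior, and has a boundary of measure zero. We scale it to have volume one. The grid is $G=\X\cap\delta\Z^p$ and $n=|G|$, so $n\delta^p\to1$ as $\delta\to0$. The simulator is modeled by a stationary GP $Y$ with constant mean. The process variance cancels from both the criterion and the objective, so we take $\sigma^2=1$. Logarithms are natural.

\subsection{Correlation functions}
Write $K(x,x')=\int e^{2\pi i\omega\cdot(x-x')}f(\omega)\,d\omega$. We say that $f$ is of \emph{Mat\'ern type}, with smoothness $\nu>0$, in either of two cases.
\begin{itemize}
\item[(i)] $f$ is positive and continuous, and $f(\omega)\sim|U\omega|^{-p-2\nu}$ as $|\omega|\to\infty$ for an invertible matrix $U$. We then put $\beta=p/(p+2\nu)$ and $\gamma=0$.
\item[(ii)] $f$ is a product of $p\ge2$ univariate densities of type (i) with the same $\nu$. We then put $\beta=1/(1+2\nu)$ and $\gamma=p-1$.
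\end{itemize}
Type (i) includes the isotropic and geometrically anisotropic Mat\'ern correlations. Type (ii) includes the product Mat\'ern correlation of \cite{BG}. The squared-exponential (SE) correlation is $\prod_i\exp(-(x_i-x_i')^2/2\ell_i^2)$. In each family, $\xi=(\ell_1,\dots,\ell_p)$ denotes the correlation lengths.

On the lattice, $Y$ has spectral density $F(\theta)=\delta^{-p}\sum_{m\in\Z^p}f((\theta+m)/\delta)$, $\theta\in\T=[-\frac12,\frac12]^p$. Define
\[
V(t)=\int_{\R^p}\frac{f}{1+tf},\qquad V_G(t)=\int_{\T}\frac{F}{1+tF/n},\qquad B_G(t)=\int_0^tV_G=n\int_\T\log(1+tF/n).
\]
The functions $V$ and $V_G$ decrease, while $tV(t)$ and $tV_G(t)$ increase.

\subsection{Predictive variances}
A \emph{weight} is a finitely supported function $q\ge0$ on $\delta\Z^p$, with mass $|q|=\sum_xq_x$. It represents an observation at each $x$ with noise variance $1/q_x$. On any finite set containing the support of $q$, let $Q=\operatorname{diag}(q)$ and
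\[
\Phi(q)=\log\det(I+QK),\qquad C_q=K(I+QK)^{-1},\qquad v_q(x)=C_q(x,x).
\]
Thus $v_q$ is the predictive variance when the mean is known. As in \cite{BG}, the emulator treats the mean as unknown. For a nonempty design $A$ its variance is
\[
\hat s_A^2(x;\tau^2)=\min\Big\{\operatorname{Var}\Big(Y(x)-\sum_{y\in A}\lambda_yY(y)\Big)+\tau^2\sum_{y\in A}\lambda_y^2\ :\ \sum_{y\in A}\lambda_y=1\Big\}.
\]
Throughout, $a=\tau^{-2}$ and $b=\tau_s^{-2}$, and $\avg_S$ denotes the average over a finite set $S$.

\section{Mutual information and sequential design}\label{sec:mice}
Under the true correlation with nugget $\tau^2$, the mutual information between the values on $A\subset G$ and those on $G\setminus A$ is
\begin{equation}\label{eq:mi}
\MI(A)=\tfrac12\big(\Phi(a\one_A)-H(A)\big),\qquad H(A)=\Phi(a\one_G)-\Phi(a\one_{G\setminus A}).
\end{equation}
Let $\OPT$ be its maximum over $|A|=N$.

\subsection{The MICE criterion}
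MICE starts from an arbitrary design $A_{k_0}\subset G$ with $k_0\ge1$ points. At stage $k$ it sets $R_k=G\setminus A_k$ and adds a point
\begin{equation}\label{eq:mice}
x_{k+1}\in\operatorname*{arg\,max}_{x\in R_k}\ \frac{\hat s^2_{A_k}(x;\tau^2)}{\hat s^2_{R_k\setminus\{x\}}(x;\tau_s^2)}.
\end{equation}
Both variances are computed from the current estimate of the correlation, whose spectral density we call $f^{(k)}$. As in \cite[Theorem 2]{BG}, the grid is held fixed during the run.

Our first result applies to both the numerator and the denominator of \eqref{eq:mice}. It is related to the lower bounds of Opper and Vivarelli \cite{OV} on average prediction error. It holds for each individual design and has no boundary term.

\begin{theorem}\label{th:avg}
Let $K$ be any nonzero stationary covariance with a spectral density, let $\Gamma\subset\delta\Z^p$ be finite, and let $\emptyset\ne S\subset\Gamma$. If $q=c\one_S+c'\one_{\Gamma\setminus S}$ with $0\le c\le c'$, then
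\[
\avg_S\,(1/v_q)\le 1/V_G\big(n|q|/|\Gamma|\big).
\]
\end{theorem}

\subsection{Adaptivity}
Our statements are deterministic, so the estimates may depend on the data in any way. In the Mat\'ern case we use the following condition, for fixed densities $f_1,\dots,f_J$ and a tolerance $\kappa\in[0,1]$.
\begin{itemize}
\item[(E)] The stages $k_0\le k<N$ can be divided into $J$ consecutive blocks, possibly empty, such that $e^{-\kappa}f_j\le f^{(k)}\le e^{\kappa}f_j$ throughout block $j$.
\end{itemize}
Unlike $\alpha$ in \eqref{eq:bg}, $\kappa$ measures only how much the estimates fluctuate within a block. None of the $f_j$ has to be close to the true density.

\subsection{Optimality results}
In the limits below, the grid, the initial design, the estimates and the blocks may all depend on $N$. Put $S_N=\tau^{-2}V(N\tau^{-2})$, which tends to zero for every fixed $\tau$.

\begin{theorem}\label{th:main}
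Let $f,f_1,\dots,f_J$ be of Mat\'ern type with $\Lambda^{-1}f\le f_j\le\Lambda f$, and fix $\tau_s>0$. Let $N\to\infty$ with $k_0=o(N)$, and assume (E). Suppose that either
\begin{itemize}
\item[(a)] $\tau>0$ is fixed and $n\ge2N$; or
\item[(b)] $\tau\le1$ varies with $N$, $S_N\to0$, and $n\tau^2/N\to\infty$.
\end{itemize}
Then the MICE design satisfies
\[
\MI(A_N)\ge(1-C\kappa-o(1))\,\OPT,
\]
where $C$ depends only on $\X,f,\Lambda,J,\tau_s$ and, in case (a), on $\tau$. Moreover,
\[
2\,\OPT\sim\Psi:=B_G(aN)+B_G(a(n-N))-B_G(an).
\]
\end{theorem}

\begin{corollary}\label{cor}
Consider a product or geometrically anisotropic Mat\'ern family with fixed $\nu$, and let the true and estimated lengths lie in a compact set $\Xi\subset(0,\infty)^p$. Fix $\tau,\tau_s>0$, and let $n\ge2N$ and $k_0=o(N)$.
\begin{itemize}
\item[(a)] If the stages split into a bounded number of blocks, on each of which the estimates vary by $o(1)$, then $\MI(A_N)/\OPT\to1$, whatever the true lengths are.
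\item[(b)] If every estimated correlation is within $\alpha$ of the true one on $\X\times\X$, then $\MI(A_N)\ge(1-C\alpha-o(1))\OPT$.
\end{itemize}
\end{corollary}

Part (b) uses the assumption on the estimates made in \cite{BG}. Part (a) covers estimates that converge to a wrong limit, since the early stages can be counted in the initial design. It also applies automatically if the likelihood is maximized over $\Xi$ only a bounded number of times.

For type (i), even the smoothness can be wrong, provided that it is underestimated.

\begin{theorem}\label{th:smooth}
Let $f_1,\dots,f_J$ be of type (i) with a common smoothness $\nu^\circ$. Fix $\tau,\tau_s>0$, let $n\ge2N$ and $k_0=o(N)$, and assume (E) with $\kappa\to0$. Then $\MI(A_N)/\OPT\to1$ for every true density of type (i) with smoothness $\nu\ge\nu^\circ$.
\end{theorem}

For the SE correlation, condition (E) can be dropped.

\begin{theorem}\label{th:se}
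Let the true and estimated correlations be SE, with lengths in a compact set $\Xi\subset(0,\infty)^p$ and otherwise arbitrary. Fix $\tau,\tau_s>0$ and $M>1$. If $2N\le n\le N^M$ and $k_0\le N/2$, then $\MI(A_N)/\OPT\to1$ as $N\to\infty$.
\end{theorem}

\subsection{Example: a grid proportional to the design}
In \cite{BG}, the grid size is taken proportional to $N$ for reasons of cost. For type (i), rescaling $\omega$ gives $B_G(t)\sim c_ft^\beta$ in this range, with $c_f=\int\log(1+|U\omega|^{-p-2\nu})\,d\omega$. This is the constant that Widom's eigenvalue asymptotics \cite{Wi} suggest. If $n/N\to r\ge2$, then Theorem \ref{th:main} with $\kappa=0$ gives
\[
\MI(A_N)\sim\OPT\sim\tfrac12c_f(N/\tau^2)^\beta\big(1+(r-1)^\beta-r^\beta\big).
\]
For $p=4$, $\nu=5/2$ and $r=2$, the last factor is about $0.64$. The term $H$ in \eqref{eq:mi} then cancels more than a third of $\Phi(a\one_A)$, and must be controlled to the same relative accuracy.

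\section{Small nugget parameters}\label{sec:small}
For a deterministic simulator, $\tau$ may be so small that $S_N$ is large. The next bound holds for every $N$, is uniform in $\tau$, and does not use (E).

\begin{theorem}\label{th:small}
Let $f$ be of Mat\'ern type, $\Lambda\ge1$ and $\tau_s>0$. There is $C=C(\X,f,\Lambda,\tau_s)$ with the following property. For every $N$ and $\tau\in(0,1]$, on all sufficiently fine grids, MICE with $k_0=1$ and any estimates $\Lambda^{-1}f\le f^{(k)}\le\Lambda f$ satisfies
\[
\MI(A_N)\ge\OPT-CN\qquad\text{and}\qquad \MI(A_N)\ge\tfrac N2\log S_N-CN.
\]
In particular, $\MI(A_N)/\OPT\to1$ on such grids if $S_N\to\infty$.
\end{theorem}

On fine grids and with $\kappa\to0$, the efficiency therefore tends to one both when $S_N\to0$ and when $S_N\to\infty$. For type (i), the remaining window $S_N\asymp1$ is $\tau^2\asymp N^{-2\nu/p}$. Neither this exception nor the order $N$ of the loss can be removed, by MICE or by any other nested sequence of designs.

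\begin{theorem}\label{th:lower}
Let $\X=[0,1]$, $K(x,x')=e^{-|x-x'|}$, $m\ge1$ and $\tau^{-2}\ge1000m$. On all sufficiently fine grids, if $A\subset A'$ have sizes $2m+1$ and $3m+1$, then their shortfalls from the respective optima add up to at least $m/80-2$. If $\tau^{-2}=1000m$, then $S_N\asymp1$ and both optima are $O(m)$.
\end{theorem}

\section{Conclusion}\label{sec:conc}
For the correlation families used with MICE, the factor $1-1/e$, the nugget penalty and the need for a fine grid all disappear at leading order. A persistent error in the correlation lengths also has no cost at that order.

The results have limits. The bound \eqref{eq:bg} is stated for general continuous correlations, whereas ours use the shape of the spectrum. We give no rate for the $o(1)$ terms. For Mat\'ern estimates that keep fluctuating we prove only the factor $1-C\kappa$, and we do not know whether any loss actually occurs. True processes rougher than the emulator, and grids resampled at each stage, are also left open.

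\section*{Appendix. Proofs of theorems}
A superscript such as $\circ$ marks a quantity computed from another kernel $K^\circ$, and $\preceq$ is the positive semidefinite order. Put $g(s)=s/(1+s)$ and
\[
\df(q)=\sum_xq_xv_q(x)=\tr g(Q^{1/2}KQ^{1/2}).
\]
We use the following elementary facts.
\begin{itemize}
\item[(P1)] $\Phi$ has gradient $v_q$ and Hessian $(-C_q(x,y)^2)_{x,y}$, and $v_q$ decreases in $q$. So $\Phi$ is increasing, concave and subadditive. Also $\Phi(q+a\one_{\{x\}})-\Phi(q)=\log(1+av_q(x))$. If $K\preceq\Lambda K^\circ$ with $\Lambda\ge1$, then $C_q\preceq\Lambda C_q^\circ$ and $\hat s^2\le\Lambda(\hat s^\circ)^2$.
\item[(P2)] $\hat s_A^2$ decreases as $A$ grows, and $\max\{v_{a\one_A}(x),\tau^2/|A|\}\le\hat s^2_A(x;\tau^2)\le4+\tau^2$.
\item[(P3)] Let $\pi(A)=\one^T(K_A+\tau^2I)^{-1}\one$. For any nested designs $A_{k+1}=A_k\cup\{x_{k+1}\}$ and $1\le i\le m$,
\[
\sum_{k=i}^{m-1}\log\big(1+a\hat s^2_{A_k}(x_{k+1};\tau^2)\big)=\Phi(a\one_{A_m})-\Phi(a\one_{A_i})+\log\frac{\pi(A_m)}{\pi(A_i)}.
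\]
Here $(1+\tau^2)^{-1}\le\pi(A)\le a|A|$. For Mat\'ern type, $\pi(A)$ is bounded uniformly in $A$ and $\tau$.
\item[(P4)] For $|R|\ge2$ and $x\in R$, let $w(x)=\hat s^2_{R\setminus\{x\}}(x;\tau_s^2)$ and $z(x)=\hat s^2_R(x;\tau_s^2)$. Then
\[
1/z=1/w+b,\qquad w\le(2+4b)z,\qquad b|R|\avg_Rz\le\df(b\one_R)+1.
\]
\item[(P5)] For fixed $N$ and $\tau$, $\max_{|A|\le N}H(A)\to0$ as $\delta\to0$.
\end{itemize}
For (P3) and (P4), note that $\hat s^2$ is the limit of $v$ for the kernel $K+c$ as $c\to\infty$. This rank-one change adds $\log(1+c\pi(A))$ to $\Phi(a\one_A)$, and at most one to $\df$. The uniform bound in (P3) is $\pi(A)\le\int|\hat\chi|^2/f$, where $\chi$ is smooth, compactly supported and equal to one on $\X$. For (P5), use $H(A)\le a\sum_{x\in A}v_{a\one_{G\setminus A}}(x)$ and predict $Y(x)$ by an average of many nearby observations.

\pf{Theorem \ref{th:avg}}
Let $s=|q|/|\Gamma|$; the case $s=0$ is trivial. Define
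\[
h(\delta m)=\int_\T\frac{e^{2\pi i\theta\cdot m}F}{1+sF},\qquad I_1=\int_\T\frac{F}{(1+sF)^2},\qquad I_2=\sum_{y\in\delta\Z^p}h(y)^2=\int_\T\frac{F^2}{(1+sF)^2}.
\]
Then $I_1+sI_2=h(0)=V_G(ns)$. For $x\in\Gamma$ let $h_x=(h(y-x))_{y\in\Gamma}$. Cauchy--Schwarz on $\T$ gives $(\lambda^Th_x)^2\le I_1\lambda^TK\lambda$ for all $\lambda$, so $h_x^TK^{-1}h_x\le I_1$. Since $C_q^{-1}=K^{-1}+Q$, a second application gives
\begin{equation}\label{eq:cs}
h(0)^2/v_q(x)\le h_x^T(K^{-1}+Q)h_x\le I_1+\sum_yh(y-x)^2q_y.
\end{equation}
The matrix $(h(y-x)^2)_{x,y\in\Gamma}$ is positive semidefinite by the Schur product theorem, and its row sums are at most $I_2$. Increase its diagonal to obtain a matrix $W$ whose row sums equal $I_2$. Then $W\succeq I_2\one\one^T/|\Gamma|$, and so
\[
\one_S^TWq=c'I_2|S|-(c'-c)\one_S^TW\one_S\le I_2|S|\big(c'-(c'-c)|S|/|\Gamma|\big)=sI_2|S|.
\]
The average of \eqref{eq:cs} over $S$ is therefore at most $I_1+sI_2=h(0)$.\epf

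We record three consequences, for $A\subset G$ with $|A|=k$:
\begin{align}
v_{s\one_\Gamma}(x)&\ge V_G(ns)\qquad(x\in\Gamma),\label{eq:point}\\
\avg_{G\setminus A}(1/v_{a\one_A})&\le1/V_G(ak)\qquad(k<n),\label{eq:harm}\\
\Phi(b\one_G)-\Phi(b\one_{G\setminus A})&\ge B_G(bn)-B_G(b(n-k)).\label{eq:rem}
\end{align}
The left side of \eqref{eq:rem} equals $\int_0^b\sum_{x\in A}v_{c\one_A+b\one_{G\setminus A}}(x)\,dc$. By the theorem and Jensen's inequality, the integrand is at least $kV_G(ck+b(n-k))$. These bounds hold for all positive $s,a,b$. Taking $A=G$ gives $\Phi(s\one_G)\ge B_G(sn)$.

\begin{lemma}\label{lem:spec}
Let $f$ be of Mat\'ern type.
\begin{itemize}
\item[(a)] For fixed $M$, small $\delta$ and $2\le t\le Mn$, we have $B_G(t)\asymp tV_G(t)\asymp tV(t)\asymp t^\beta(\log t)^\gamma$. For fixed $t$, $V_G(t)\to V(t)$ as $\delta\to0$.
\item[(b)] For each $\varepsilon\in(0,1)$ there is a real $\psi\in L^2$, supported in the ball of radius $\varepsilon$, such that $f\le|\hat\psi|^2\le(1+\varepsilon)f+f_0$, where $f_0\ge0$ and $\int g(tf_0)=o(tV(t))$ as $t\to\infty$.
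\end{itemize}
\end{lemma}

\pf{Lemma \ref{lem:spec}}
(a) Put $c_\delta=n\delta^p$. Keeping one term of $F$ for the lower bound, and using the subadditivity of $g$ for the upper bound, we get
\begin{equation}\label{eq:alias}
c_\delta\int_{|\omega|_\infty\le1/(2\delta)}g(tf/c_\delta)\le tV_G(t)\le c_\delta\int_{\R^p}g(tf/c_\delta).
\end{equation}
This gives the limit for fixed $t$. For large $t$, the set $\{tf\ge1\}$ has volume $\asymp t^\beta(\log t)^\gamma$. For type (ii) this follows from $\vol\{\prod_i(1+|\omega_i|)\le T\}\asymp T(\log T)^{p-1}$. As $\beta<1$, summing over dyadic level sets gives the same order for $\int g(tf)$.

The cube in \eqref{eq:alias} has side at least a constant times $t^{1/p}$, and it contains a fixed fraction of $\{tf\ge1\}$. For type (i), that set has diameter $O(t^{\beta/p})$. For type (ii), use the coordinates $y_i=\log(1+|\omega_i|)/\log t$, and note that the center of the face $\sum y_i=\beta$ is interior to $[0,1/p]^p$. This proves the estimate for $V_G$, and integration gives the one for $B_G$.

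(b) For type (i), choose a smooth even $\chi$ supported in the ball, with $\chi(0)=1$ and $\hat\chi>0$. A Gaussian times the autocorrelation of a bump will do. The ratio $f(\omega-\omega')/f(\omega)$ is at most $C(1+|\omega'|)^{p+2\nu}$ and tends to one as $|\omega|\to\infty$. By dominated convergence, $\hat\chi*\sqrt f\sim\sqrt f$. Define
\[
\hat\psi=(1+\varepsilon/3)\,\hat\chi*\sqrt f+L\hat\chi.
\]
Then $\psi$ has the required support, and $\hat\psi/\sqrt f$ is continuous with limit $1+\varepsilon/3$. For large $L$ this ratio is at least one everywhere. So $f_0$ can be taken to have bounded support, and $\int g(tf_0)=O(1)$.

For type (ii), take a tensor product of such functions, with a smaller $\varepsilon$. We may then take $f_0=Cf$ on a set $\{\min_i|\omega_i|\le C\}$, and $f_0=0$ elsewhere. This gives $\int g(tf_0)=O(t^\beta(\log t)^{p-2})$.\epf

\begin{lemma}\label{lem:up}
Fix $f$ of Mat\'ern type, a compact set $Z\subset\R^p$ and $M>0$, and write $Z_\delta=Z\cap\delta\Z^p$. Let $t\to\infty$ with $t\le Mn$. Uniformly over weights on $Z_\delta$ with $|q|\le t|Z_\delta|/n$,
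\[
\df(q)\le(\vol Z+o(1))\,tV_G(t),\qquad\Phi(q)\le(\vol Z+o(1))\,B_G(t).
\]
\end{lemma}

\pf{Lemma \ref{lem:up}}
We use Berezin's convexity argument \cite{Be}. Take $\psi$ from Lemma \ref{lem:spec}, and put $\psi_x=\psi(\cdot-x)$ and $\mathcal M=\sum_xq_x\psi_x\otimes\psi_x$. The kernel $\langle\psi_x,\psi_y\rangle$ has spectral density $|\hat\psi|^2\ge f$, so $\df(q)\le\tr g(\mathcal M)$. Let $F_\psi$ be its lattice spectral density.

The functions $\psi_x$, $x\in Z_\delta$, are supported in a union of $n^+\ge|Z_\delta|$ lattice cells. We can arrange $\limsup n^+/n\le\vol Z^\varepsilon$, where $Z^\varepsilon$ is the closed $\varepsilon$-neighborhood of $Z$. Identify $L^2$ of this union with $\mathcal H^{n^+}$, where $\mathcal H=L^2([0,\delta)^p)$. For $\theta\in\T$ define the isometry
\[
T_\theta u=(n^+)^{-1/2}\big(e^{2\pi i\theta\cdot m}u\big)_m,\qquad u\in\mathcal H,
\]
where $m\in\Z^p$ indexes the cells. Then $n^+\int_\T T_\theta T_\theta^*\,d\theta=I$.

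Up to a phase, $T_\theta^*\psi_x$ does not depend on $x$, and its squared norm is $F_\psi(\theta)/n^+$. So $T_\theta^*\mathcal MT_\theta$ has rank at most one and trace $|q|F_\psi/n^+\le tF_\psi/n$. Jensen's inequality in its eigenbasis gives
\[
\tr g(\mathcal M)=n^+\int_\T\tr\big(T_\theta^*g(\mathcal M)T_\theta\big)\,d\theta\le n^+\int_\T g(tF_\psi/n)\le\frac{n^+}n(1+\varepsilon+o(1))\,tV_G(t).
\]
The last step uses the subadditivity of $g$, Lemma \ref{lem:spec}, and the upper bound in \eqref{eq:alias} for $f_0$. Letting $\varepsilon\to0$ proves the first claim.

For the second, write $\Phi(q)=\int_0^1\df(uq)\,du/u$. Apply the first claim where $ut\ge t_0$, for a large constant $t_0$. The remaining range contributes $O(t_0)$, because $\df(uq)\le u|q|$.\epf

For a weight on $G$, define its \emph{deficit} by
\[
\Delta(q)=B_G(|q|)-\Phi(q).
\]
Lemmas \ref{lem:spec} and \ref{lem:up} show that $\Delta(q)\ge-o(B_G(t))$ when $|q|\le t$. They also show that $\Phi(q)$ and $B_G(|q|)$ are $o(B_G(t))$ when $|q|=o(t)$. The next lemma transfers a small deficit from one kernel and nugget to another.

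\begin{lemma}\label{lem:tr}
Fix $f,f^\circ$ of Mat\'ern type and $\lambda,M>0$. Let $t\to\infty$ with $t\le Mn$, and let $q$ be a weight on $G$.
\begin{itemize}
\item[(a)] If $\Lambda^{-1}f\le f^\circ\le\Lambda f$, then uniformly over $|q|\le t$,
\[
\Delta(\lambda q)\le\max(1,\lambda\Lambda)^2\,\Delta^\circ(q)+o(B_G(t)).
\]
\item[(b)] Let $f,f^\circ$ be of type (i) with $\nu>\nu^\circ$. If $|q|=t$ and $\Delta^\circ(q)\le o(B_G^\circ(t))$, then $\Delta(\lambda q)\le o(B_G(t))$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{lem:tr}}
(a) Weights of bounded mass have bounded deficits, so we may assume $|q|=t$. Fix $\varepsilon>0$ and put $\varepsilon'=\vol\X^\varepsilon-1$. Let $\bar q$ equal $t/n$ on $\X^\varepsilon\cap\delta\Z^p$ and zero elsewhere. Uniformly over $x\in G$,
\begin{equation}\label{eq:flat}
V_G^\circ(t)\le v^\circ_{\bar q}(x)\le(1+o(1))V_G^\circ(t).
\end{equation}
The lower bound is \eqref{eq:point}. For the upper bound, apply Lemma \ref{lem:up} to the constant weight $t/n$ on a ball of radius $\varepsilon/2$. Some lattice point of the ball has variance at most $(1+o(1))V_G^\circ(t)$. Translate that point to $x$. The translated ball lies in $\X^\varepsilon$, so (P1) gives \eqref{eq:flat}.

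For any kernel $K'$, Taylor's formula along $q_u=\bar q+u(q-\bar q)$ gives
\begin{align*}
\D(K')&:=\Phi'(\bar q)+\sum_x(q_x-\bar q_x)v'_{\bar q}(x)-\Phi'(q)\\
&=\int_0^1(1-u)\sum_{x,y}(q_x-\bar q_x)(q_y-\bar q_y)\,C'_{q_u}(x,y)^2\,du,
\end{align*}
where primes refer to $K'$. By the Schur product theorem, entrywise squaring preserves the order of positive semidefinite matrices. With (P1), this shows that
\begin{equation}\label{eq:breg}
K'\preceq\Lambda'K^\circ,\quad\Lambda'\ge1\qquad\Longrightarrow\qquad\D(K')\le\Lambda'^2\,\D(K^\circ).
\end{equation}
By \eqref{eq:flat}, the linear term of $\D(K^\circ)$ is at most $o(tV_G^\circ(t))$. Lemma \ref{lem:up} with $Z=\X^\varepsilon$ bounds $\Phi^\circ(\bar q)$, and we obtain
\begin{equation}\label{eq:dcirc}
\D(K^\circ)\le\Delta^\circ(q)+(\varepsilon'+o(1))B_G^\circ(t).
\end{equation}
Multiplying the kernel by $\lambda$ has the same effect on $\Phi$ as multiplying the weight by $\lambda$. By \eqref{eq:rem}, \eqref{eq:point} and Lemma \ref{lem:up}, respectively,
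\[
\Phi(\lambda\bar q)\ge B_G(\lambda t),\quad\sum_x\lambda q_xv_{\lambda\bar q}(x)\ge\lambda tV_G(\lambda t),\quad\df(\lambda\bar q)\le(1+\varepsilon'+o(1))\lambda tV_G(\lambda t).
\]
Hence $\D(\lambda K)\ge\Delta(\lambda q)-(\varepsilon'+o(1))B_G(\lambda t)$. Combine this with \eqref{eq:breg} and \eqref{eq:dcirc}, and let $\varepsilon\to0$.

(b) We first show that $q$ is evenly spread at the scale $r=t^{-\beta^\circ/p}$. Note that $\delta=o(r)$. Tile $\R^p$ by cubes of side $r$, and keep the $(1+o(1))r^{-p}$ cubes contained in $\X$. Let $0\le\chi\le1$ be a smooth bump inside the unit cube, with rescaled copy $\chi_j$ in cube $j$.

The reproducing kernel space of $K^\circ$ is the Sobolev space of order $\nu^\circ+p/2$. In it, $\|\sum_j\zeta_j\chi_j\|^2\le Ctr^p\sum_j\zeta_j^2$, by scaling for integer orders and interpolation between them. Therefore, for some $c>0$,
\[
K^\flat:=\frac c{tr^p}\sum_j\chi_j\otimes\chi_j\preceq K^\circ.
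\]
Let $m_j=(tr^p)^{-1}\sum_xq_x\chi_j(x)^2$, and define $\bar m_j$ in the same way from $\bar q$. Then $\bar m_j\to\int\chi^2$ uniformly. The supports are disjoint, so $\Phi^\flat(q)=\sum_j\log(1+cm_j)$ and
\[
\D(K^\flat)=\sum_j\phi\Big(\frac{1+cm_j}{1+c\bar m_j}\Big),\qquad\phi(y)=y-1-\log y.
\]
This does not depend on $\varepsilon$. Since $B^\circ_G(t)\asymp r^{-p}$, \eqref{eq:breg} and \eqref{eq:dcirc} show that it is $o(r^{-p})$. Thus $m_j=\int\chi^2+o(1)$ for all but $o(r^{-p})$ cubes. We can take $\int\chi^2$ arbitrarily close to one. It follows that all but $o(t)$ of the mass of $q$ can be matched with the mass of $q^*=(t/n)\one_G$, over distances at most $r\sqrt p$.

Now fix $L>1$, and let $f^\natural$ be $f$ restricted to $L^{-1}\le|\omega|t^{-\beta/p}\le L$. The vectors $\varphi_x=e^{2\pi i\omega\cdot x}\sqrt{f^\natural}\in L^2$ have squared norm $O(t^{\beta-1})$. Since $\beta<\beta^\circ$, matched points satisfy $\|\varphi_x-\varphi_y\|=o(\|\varphi_x\|)$. Hence $\sum_x(q_x-q^*_x)\varphi_x\otimes\varphi_x$ has trace norm $o(t^\beta)$. On positive operators, $\log\det(I+\cdot)$ is $1$-Lipschitz in trace norm, so
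\[
\Phi(\lambda q)\ge\Phi^\natural(\lambda q)\ge\Phi^\natural(\lambda q^*)-o(t^\beta)\ge B^\natural_G(\lambda t)-o(t^\beta).
\]
Finally, subadditivity as in \eqref{eq:alias}, together with $f\le C|\omega|^{-p-2\nu}$, gives
\[
B_G(\lambda t)-B_G^\natural(\lambda t)\le Ct^\beta\int_{|\omega|\notin[1/L,L]}\log(1+C|\omega|^{-p-2\nu})\,d\omega.
\]
The integral tends to zero as $L\to\infty$.\epf

\pf{Theorem \ref{th:main}}
Write $B=B_G(aN)$. By Lemma \ref{lem:spec}, $B\asymp NS_N=o(N)$, and $B_G(a\lceil\eta N\rceil)\le C\eta^\beta B$ for fixed $\eta\in(0,1)$ and large $N$.

\emph{Step 1: the optimum.} Lemma \ref{lem:up} and \eqref{eq:rem} give $2\,\OPT\le\Psi+o(B)$. For a small fixed $\eta$, Lemma \ref{lem:spec} gives $V_G(\eta aN)\ge2V_G(aN)$. Since $n-N\ge N$,
\[
B\ge\Psi\ge\int_0^{aN}\big(V_G(s)-V_G(aN)\big)\,ds\ge\eta aNV_G(aN)\ge cB.
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
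2\,\MI(A_N)\ge\Psi-(C\kappa+o(1))B.
\end{equation}
The special case $f^{(k)}=f$ then also gives $2\,\OPT\sim\Psi$. By passing to subsequences, we may assume either that $n/(aN)\to\infty$, or that $\tau$ is fixed and $n/N$ is bounded. The constant $C$ will not depend on the bound on $n/N$.

\emph{Step 2: the score of the selected point.} Within block $j$, let $\circ$ refer to $f_j$. Let $u(x)$ and $w(x)$ be the numerator and denominator of \eqref{eq:mice} under $K^\circ$, and let $u_k,w_k$ be their values at $x_{k+1}$. By (E) and (P1),
\[
\frac{u_k}{w_k}\ge e^{-4\kappa}\max_{R_k}\frac uw\ge e^{-4\kappa}\,\frac{\avg_{R_k}(1/w)}{\avg_{R_k}(1/u)}.
\]
By (P2) and \eqref{eq:harm}, $\avg(1/u)\le1/V^\circ_G(ak)$. By (P4), Jensen's inequality and Lemma \ref{lem:up},
\[
\avg(1/w)\ge\frac1{\avg z}-b\ge\frac{1-o(1)}{V_G^\circ(b(n-k))},
\]
where we used $V^\circ_G(b(n-k))\to0$. So, with a single $\rho=e^{-4\kappa}-o(1)$ for all stages,
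\begin{equation}\label{eq:score}
u_k\ge\rho\,c_kw_k,\qquad c_k=\frac{V_G^\circ(ak)}{V_G^\circ(b(n-k))}.
\end{equation}

\emph{Step 3: fine grids, $n/(aN)\to\infty$.} By \eqref{eq:point}, $w_k\ge V_G^\circ(bn)\ge(1-k/n)V_G^\circ(b(n-k))$. Thus $u_k\ge(\rho-o(1))V^\circ_G(ak)$. For $k\ge\eta N$ we have $aV_G^\circ(ak)=O(S_N/\eta)\to0$, and hence
\[
\log(1+au_k)\ge(\rho-o(1))\big(B_G^\circ(a(k+1))-B_G^\circ(ak)\big).
\]
Sum over a block $i\le k<m$, apply (P3), and let $\eta\to0$. This gives
\[
\Delta^\circ(a\one_{A_m})\le\Delta^\circ(a\one_{A_i})+(C\kappa+o(1))B.
\]
The initial deficit is $o(B)$. Applying Lemma \ref{lem:tr}(a) at each change of block, and once more to pass to $f$, we obtain $\Delta(a\one_{A_N})\le(C\kappa+o(1))B$.

It remains to show that $H(A)=o(B)$. This holds for every $A$ of size $N$. Fix $L>1$, and put $R=G\setminus A$ and $s=LaN/n$, so that $s\le a$ eventually. By (P1),
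\[
H(A)\le\Phi(a\one_A+s\one_R)-\Phi(s\one_R)\le\Phi(a\one_A+s\one_R)-\Phi(s\one_G)+\Phi(s\one_A).
\]
The last weight has mass $o(aN)$. Lemma \ref{lem:up} and \eqref{eq:rem} now give
\[
H(A)\le B_G((L+1)aN)-B_G(LaN)+o(B)\le(CL^{\beta-1}+o(1))B.
\]
Letting $L\to\infty$ proves \eqref{eq:goal} in this case.

\emph{Step 4: coarse grids, $\tau$ fixed and $n=O(N)$.} We first show that, on a block $i\le k<m$,
\begin{equation}\label{eq:lin}
\sum_{k=i}^{m-1}au_k\le\Phi^\circ(a\one_{A_m})-\Phi^\circ(a\one_{A_i})+o(B).
\end{equation}
Let $S$ be a set of stages in the block. Let $A'$ consist of one initial point and the points selected at these stages. By (P2) and (P3),
\[
\sum_{k\in S}\log(1+au_k)\le\Phi^\circ(a\one_{A'})+O(1).
\]
The right side is $O(B)=o(N)$, so for fixed $\eta>0$ only $o(N)$ stages have $au_k>\eta$. Applying the inequality to those stages shows that their logarithms sum to $o(B)$. As $au_k$ is bounded, their values $au_k$ also sum to $o(B)$. At all other stages, $au_k\le(1+\eta)\log(1+au_k)$. Now (P3) and $\eta\to0$ give \eqref{eq:lin}.

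To follow the complement of the design, put
\[
E_k=\Delta^\circ(b\one_{R_k})-\Delta^\circ(b\one_G).
\]
By \eqref{eq:rem}, $E_k\ge0$. Since $n=O(N)$, we have $\Delta^\circ(b\one_G)=o(B)$. By (P1), (P2) and the concavity of $B^\circ_G$,
\begin{equation}\label{eq:E}
E_{k+1}-E_k\le bw_k-bV_G^\circ(b(n-k)).
\end{equation}
Fix $\eta\in(0,1)$ and set $\mu_k=(\rho a/b)\min(c_k,c_{\lceil\eta N\rceil})$ for $k\le N$. This sequence is nonincreasing, and it is bounded uniformly in $N$ by Lemma \ref{lem:spec}. Also $\mu_k\ge\rho\min(1,a/b)$, because $c_k\ge V^\circ_G(aN)/V^\circ_G(bN)\ge\min(1,b/a)$. From \eqref{eq:score}, \eqref{eq:E} and $E_{k+1}\ge0$,
\[
au_k\ge\mu_kbw_k\ge\mu_kbV_G^\circ(b(n-k))+\mu_{k+1}E_{k+1}-\mu_kE_k.
\]
The first term on the right is nonnegative, and equals $\rho aV_G^\circ(ak)$ for $k\ge\eta N$. Sum over the block and use \eqref{eq:lin}. The potential
\[
P_k=\Delta^\circ(a\one_{A_k})+\mu_kE_k
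\]
then satisfies $P_m\le P_i+(C\kappa+C\eta^\beta+o(1))B$.

Initially $P_{k_0}=o(B)$, since $E_{k_0}\le\Phi^\circ(b\one_{A_{k_0}})$ by subadditivity. At a change of block, the reference density changes by a factor of at most $\Lambda^2$. So $\mu_k$ grows by a factor of at most $\Lambda^4$. By Lemma \ref{lem:tr}(a), so do both deficits, up to $o(B)$. As deficits are at least $-o(B)$, the new potential is at most $\Lambda^8P_k+o(B)$.

After $J$ blocks, $P_N\le(C\kappa+C\eta^\beta+o(1))B$. Using the lower bound on $\mu_N$ and letting $\eta\to0$, we get
\[
\Delta^\circ(a\one_{A_N})\le(C\kappa+o(1))B,\qquad\Delta^\circ(b\one_{R_N})\le(C\kappa+o(1))B.
\]
Lemma \ref{lem:tr}(a), with $\lambda=1$ and $\lambda=a/b$, gives bounds of the same form for $\Delta(a\one_{A_N})$ and $\Delta(a\one_{R_N})$. Finally,
\[
2\,\MI(A_N)=\Psi-\Delta(a\one_{A_N})-\Delta(a\one_{R_N})+\Delta(a\one_G),
\]
and $\Delta(a\one_G)=o(B)$. This proves \eqref{eq:goal}.\epf

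\pf{Corollary \ref{cor}}
The density $f_\xi$ is a constant times $\prod_i\ell_i$ times either $(1+c\sum_i\ell_i^2\omega_i^2)^{-\nu-p/2}$ or $\prod_i(1+c\ell_i^2\omega_i^2)^{-\nu-1/2}$. Hence $|\partial\log f_\xi/\partial\log\ell_i|\le p+2\nu$ for all $\omega$, and one $\Lambda$ serves for all of $\Xi$.

For (a), every subsequence has a further subsequence along which the estimates in each block converge. With the limits as reference densities, (E) eventually holds for each $\kappa>0$.

For (b), compare the two correlations at a fixed small lag along axis $i$. The Mat\'ern profile has a strictly negative derivative at positive lags, so the estimate of $\ell_i$ is within $C\alpha$ of the truth. Thus (E) holds with $J=1$, $f_1=f$ and $\kappa=C\alpha$. The claim is trivial if $C\alpha>1$.\epf

\pf{Theorem \ref{th:smooth}}
Densities of type (i) with equal smoothness have bounded ratios. So Theorem \ref{th:main} covers $\nu=\nu^\circ$. Let $\nu>\nu^\circ$, and run its proof with $f^\circ=f_J$ in the role of the truth. This gives $\Delta^\circ(a\one_{A_N})=o(B_G^\circ(aN))$ and, on coarse grids, the same for $\Delta^\circ(b\one_{R_N})$. By Lemma \ref{lem:tr}(b), $\Delta(a\one_{A_N})=o(B)$ and, on coarse grids, $\Delta(a\one_{R_N})=o(B)$. Step 1, the bound on $H$ in Step 3, and the last identity of Step 4 do not involve the estimates. Applied to $f$, they finish the proof.\epf

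\pf{Theorem \ref{th:se}}
Put $\Theta(t)=L^{p+1}/((p+1)!\,(\log L)^p)$, where $L=\log t$. We claim that, for any fixed positive multiple of an SE kernel, as $t\to\infty$ with $t=O(n)$,
\begin{equation}\label{eq:se}
\Phi(q)\le(1+o(1))\Theta(t),\qquad\Phi\big((t/|R|)\one_R\big)\ge(1-o(1))\Theta(t),
\end{equation}
uniformly over weights on $G$ with $|q|\le t$, and over $R\subset G$ with $|R|\ge n/2$.

Expand the kernel as $\sum_j\varphi_j\otimes\varphi_j$ over multi-indices $j$, where $\varphi_j(x)$ is a fixed multiple of $e^{-\sum_ix_i^2/2\ell_i^2}x^j/(\xi^j\sqrt{j!})$. Hadamard's inequality gives $\Phi(q)\le\sum_j\log(1+tC^{|j|+1}/j!)$. Write $|j|=yL/\log L$. Since $\log j!=|j|\log|j|+O(|j|)$, for each fixed $c>0$ we have
\begin{equation}\label{eq:term}
\log(tc^{|j|+1}/j!)=(1-y)L+o(L)\qquad\text{uniformly for }y\le2.
\end{equation}
The terms with $y>2$ sum to $o(1)$. The upper bound in \eqref{eq:se} follows from
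\[
\int_0^1(1-y)\frac{y^{p-1}}{(p-1)!}\,dy=\frac1{(p+1)!}.
\]

For the lower bound we use P\'olya's theorem \cite{Po}: if $P$ is a real monic polynomial of degree $m\ge1$, then $\{x\in\R:|P(x)|<\varepsilon^m\}$ has length at most $4\varepsilon$. This set consists of at most $m$ intervals, so it contains at most $4\varepsilon/\delta+m$ lattice points. Now let $P$ be a polynomial on $\R^p$ with lexicographically leading term $x^j$, where $|j|\le L/\log L$. Applying the theorem one coordinate at a time shows that $|P|\ge\varepsilon^{|j|}$ on $G$, except at $C\delta^{1-p}(\varepsilon/\delta+|j|)$ points at most. For a small fixed $\varepsilon$ this number is below $n/4$, so $\avg_RP^2\ge\varepsilon^{2|j|}/2$.

Apply Gram--Schmidt, in lexicographic order, to the $\varphi_j$ with $|j|\le L/\log L$, using the inner product $t\avg_R(\varphi\varphi')$. The squared norm of residual $j$ is at least $tc^{|j|+1}/j!$. Since $\Phi$ is at least the logarithm of this Gram determinant, \eqref{eq:term} completes the proof of \eqref{eq:se}.

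By comparing spectral densities, choose an SE correlation $K^+$, a positive multiple $K^-$ of an SE correlation, and $\Lambda\ge1$, such that $K^-\preceq K_\xi\preceq\Lambda K^+$ for all $\xi\in\Xi$. Apply (P3) to $K^+$ along the MICE design. The sum has at least $N/2$ terms and is at most $N^{o(1)}$, by \eqref{eq:se}. So at some stage $k$, the numerator of \eqref{eq:mice} at the selected point is at most $N^{-1+o(1)}$.

At that stage the selected denominator is at least $\tau_s^2/n$, by (P2). The average denominator is at most $N^{o(1)}/n$, by (P4), $\df\le\Phi$ and \eqref{eq:se}. As the selected point maximizes the ratio, the average numerator is at most $N^{-1+o(1)}$. Hence $\avg_{R_k}v^-_{a\one_{A_k}}\le N^{-1+o(1)}$.

Fix $\eta\in(0,1)$ and let $q=(N^{1-\eta}/|R_k|)\one_{R_k}$. By monotonicity and concavity,
\[
\Phi^-(q)\le\Phi^-(a\one_{A_k})+\sum_xq_xv^-_{a\one_{A_k}}(x)\le\Phi(a\one_{A_N})+o(1).
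\]
Using \eqref{eq:se} and letting $\eta\to0$ gives $\Phi(a\one_{A_N})\ge(1-o(1))\Theta(N)$. Again by \eqref{eq:se}, $H(A_N)=o(\Theta(n))=o(\Theta(N))$ and $2\,\OPT\le(1+o(1))\Theta(N)$.\epf

\pf{Theorem \ref{th:small}}
Choose $t$ with $tV(t)=4N$, and put $a'=t/N\ge4$ and $s=t/n$. Define $u,w,u_k,w_k$ as in Step 2 above, now under the true kernel. All estimates below hold once the grid is fine enough.

We bound the numerators by a rank argument in the manner of Micchelli and Wahba \cite{MW}. By \eqref{eq:point} and Lemma \ref{lem:spec}, $\df(s\one_{R_k})\ge s(n-k)V_G(t)\ge3N$. On $R_k$, the matrix $K-C_{a\one_{A_k}}$ is positive semidefinite of rank at most $k$. Eigenvalue interlacing gives
\[
\df(s\one_{R_k})\le k+s\sum_{x\in R_k}v_{a\one_{A_k}}(x),
\]
so $\avg_{R_k}u\ge2/a'$. By (P4) and Lemma \ref{lem:up}, $\avg_{R_k}w\le2(2+4b)V_G(bn)$, while $w_k\ge V_G(bn)$ by \eqref{eq:point}. Therefore
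\[
u_k\ge\Lambda^{-4}w_k\frac{\avg u}{\avg w}\ge\frac c{a'},\qquad c=\frac{\Lambda^{-4}}{2+4b}.
\]
With $\log^+=\max(\log,0)$, (P3) and (P5) give
\[
2\,\MI(A_N)\ge\log(1+a)+(N-1)\log(1+ca/a')-C\ge N\log^+(a/a')-CN.
\]
On the other hand, every $A$ of size $N$ satisfies $\Phi(a\one_A)\le N\log^+(a/a')+\Phi(a'\one_A)$. By Lemmas \ref{lem:spec} and \ref{lem:up}, $\Phi(a'\one_A)\le2B_G(t)+C\le CN$. This proves the first inequality.

If $S_N\ge4$, then $aNV(aN)\ge tV(t)$, so $aN\ge t$ and $S_N\le aV(t)=4a/a'$. This gives the second inequality, which is trivial for $S_N<4$.\epf

\pf{Theorem \ref{th:lower}}
The obstruction is that nested point sets cannot all have equal gaps, as in de Bruijn and Erd\H os \cite{BE}. Take a design with $M+1$ points, and let $d_i$ be its $i$th gap plus $1/a$. Predicting each point by the observation to its left gives
\begin{equation}\label{eq:ou}
2\,\MI\le\Phi\le\log(1+a)+\sum_{i=1}^M\log(2ad_i).
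\end{equation}
The equispaced design has $\det K=(1-e^{-2/M})^M\ge e^{-1}(2/M)^M$. By continuity and (P5), $2\,\OPT\ge\log a+M\log(2a/M)-1-o(1)$ as $\delta\to0$. Recall that $\phi(y)=y-1-\log y\ge0$. Since $\sum_id_i\le1+M/a$, on fine grids
\[
2(\OPT-\MI)\ge-\sum_i\log(Md_i)-2\ge\sum_i\phi(Md_i)-M^2/a-2.
\]
The $m$ points of $A'\setminus A$ split at most $m$ of the $2m$ gaps of $A$. So at least $m$ gaps are common to the two designs. As $\min_y(\phi(2y)+\phi(3y))=\log(25/24)$, twice the sum of the shortfalls is at least
\[
m\log(25/24)-13m^2/a-4\ge m/40-4.
\]
If $a=1000m$, then Jensen's inequality in \eqref{eq:ou} gives $\OPT=O(m)$, and $V(t)\asymp t^{-1/2}$ gives $S_N\asymp1$.\epf

\begin{thebibliography}{99}\small
\bibitem{BG} J. Beck and S. Guillas. Sequential design with mutual information for computer experiments (MICE): emulation of a tsunami model. \emph{SIAM/ASA J. Uncertain. Quantif.}, 4, 2016. arXiv:1410.0215.
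\bibitem{Be} F. A. Berezin. Covariant and contravariant symbols of operators. \emph{Math. USSR-Izv.}, 6, 1972.
\bibitem{BE} N. G. de Bruijn and P. Erd\H os. Sequences of points on a circle. \emph{Indag. Math.}, 11, 1949.
\bibitem{CZ} W. F. Caselton and J. V. Zidek. Optimal monitoring network designs. \emph{Statist. Probab. Lett.}, 2, 1984.
\bibitem{IS} I. C. F. Ipsen and A. K. Saibaba. Revisiting column subset selection through the lens of submodularity. arXiv:2607.13823, 2026.
\bibitem{JOA} K. Jakkala, J. O'Kane, and S. Akella. Schur-MI: fast mutual information for robotic information gathering. arXiv:2602.12346, 2026.
\bibitem{JAT} D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
\bibitem{KSG} A. Krause, A. Singh, and C. Guestrin. Near-optimal sensor placements in Gaussian processes: theory, efficient algorithms and empirical studies. \emph{J. Mach. Learn. Res.}, 9, 2008.
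\bibitem{MW} C. A. Micchelli and G. Wahba. Design problems for optimal surface interpolation. Technical Report 565, Department of Statistics, University of Wisconsin, 1979.
\bibitem{NWF} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 14, 1978.
\bibitem{OV} M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. In \emph{Advances in Neural Information Processing Systems 11}, 1999.
\bibitem{Po} G. P\'olya. Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenh\"angende Gebiete. \emph{Sitzungsber. Preuss. Akad. Wiss.}, 1928.
\bibitem{SWMW} J. Sacks, W. J. Welch, T. J. Mitchell, and H. P. Wynn. Design and analysis of computer experiments. \emph{Statist. Sci.}, 4, 1989.
\bibitem{SKD} D. Sharma, A. Kapoor, and A. Deshpande. On greedy maximization of entropy. In \emph{Proceedings of ICML}, PMLR 37, 2015.
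\bibitem{St} M. L. Stein. \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.
\bibitem{SVW} M. Sviridenko, J. Vondr\'ak, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Math. Oper. Res.}, 42, 2017.
\bibitem{TW} R. Tuo and W. Wang. Kriging prediction with isotropic Mat\'ern correlations: robustness and experimental design. arXiv:1911.05570, 2019.
\bibitem{VB} E. Vazquez and J. Bect. Sequential search based on kriging: convergence analysis of some algorithms. arXiv:1111.3866, 2011.
\bibitem{Wi} H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Trans. Amer. Math. Soc.}, 109, 1963.
\bibitem{Zh} H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.}, 99, 2004.
\end{thebibliography}

\end{document}
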